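# In high dimensions no centrality parameter is more robust than the mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a fraction $\varepsilon$ of a sample is corrupted, the mean of a distribution with finite variance can be recovered only up to order $\sqrt\varepsilon$. On the line, Zuo (2021) obtains an error linear in $\varepsilon$ by estimating a winsorized mean instead, and asks for an extension to higher dimensions.

This article determines how much a change of target can gain. For distributions on $\mathbb R^d$ with covariance at most $I$, every estimator of every translation equivariant target has worst-case contamination bias at least $2\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}$. The bound is attained up to a factor $1+O(\varepsilon+1/d)$. If $\varepsilon$ is a fraction with denominator at most $d+1$, the mean has exactly the smallest modulus of continuity among all targets.

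For fixed $d$ and $\varepsilon\to0$, the optimal bias is asymptotic to $2\sqrt{d+2}\,\varepsilon$, and a two-step winsorized mean with the highest breakdown point attains it. We also find the optimal rates under lighter tails and in finite samples.

**Key words and phrases:** centrality parameter, contamination bias, minimax lower bound, winsorized mean, non-asymptotic analysis.

**Running title:** The most robust centrality parameter.

## 1 Introduction

An asymmetric distribution has many reasonable centers. Bickel and Lehmann (1975) proposed choosing among them according to how well each can be estimated. The non-asymptotic literature has mostly fixed the mean as the target. Under a variance assumption the best error is then a sub-Gaussian term plus a contamination term of order $\sqrt\varepsilon$; see Lugosi and Mendelson (2021) (LM21).

Zuo (2021) (Z21) joins the two viewpoints. The target there is the mean of a real variable winsorized at its median $\pm\,\beta\,$MAD. Theorem 4.1 of Z21 bounds the estimation error by a sub-Gaussian term plus a term *linear* in $\varepsilon$. It assumes a finite variance, (A1), and Lipschitz quantile functions at the median and the MAD, (A2). The high dimensional version is left open.

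There are many ways to winsorize in $\mathbb R^d$, so we optimize over all targets at once. Write $\mu(F)$ and $\Sigma(F)$ for the mean and covariance of $F$, $\mathrm{TV}(F,G)=\sup_B|F(B)-G(B)|$, and $\|\cdot\|$ for the Euclidean or operator norm. Let $\mathcal F_d$ be the class of distributions on $\mathbb R^d$ with $\Sigma(F)\preceq I$. Functionals are Borel measurable for the weak topology, and $c,C$ denote positive absolute constants.

**Definition 1.1** A *target* is a translation equivariant map $T:\mathcal F_d\to\mathbb R^d$. Its *modulus* and its *contamination bias* are
$$\omega(T;\varepsilon)=\sup\{\|T(G)-T(F)\|:\ F,G\in\mathcal F_d,\ \mathrm{TV}(F,G)\le\varepsilon\},$$
$$b(T;\varepsilon)=\inf_S\ \sup\{\|S(G)-T(F)\|:\ F\in\mathcal F_d,\ G\text{ arbitrary},\ \mathrm{TV}(F,G)\le\varepsilon\}.$$
Let $\omega_d(\varepsilon)$ and $b_d(\varepsilon)$ be their infima over all targets.

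The modulus says how far the parameter itself can move. The bias is the error that remains with unlimited contaminated data, when any functional $S$ may serve as the estimator. Both $S$ and $T$ may depend on $\varepsilon$.

To treat lighter tails, let $\mathcal F_{d,p}$, $2\le p\le\infty$, consist of the distributions with
$$(E|u'(X-\mu)|^q)^{1/q}\le\sqrt{q/2}\quad\text{for all unit }u\text{ and all finite }q\in[2,p].$$
Thus $\mathcal F_{d,2}=\mathcal F_d$, and $\mathcal F_{d,\infty}$ is a sub-Gaussian class. Define $\omega_{d,p}$ and $b_{d,p}$ accordingly, and put $\kappa_p(\varepsilon)=\inf_q\sqrt q\,\varepsilon^{-1/q}$, over the same range of $q$.

Our findings are as follows.

**(i) The gain ends at $d=1/\varepsilon$.** Both $\omega_d$ and $b_d$ equal $2\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}$ up to a factor $1+O(\varepsilon+1/d)$. For $\varepsilon=j/m$ with $m\le d+1$, the mean minimizes the modulus exactly.

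**(ii) The best linear coefficient is $2\sqrt{d+2}$** in every dimension, as $\varepsilon\to0$.

**(iii) Regularity does not restore a dimension-free linear bound.** On $\mathcal F_{d,p}$ the optimal order is $\varepsilon\min\{\sqrt d,\kappa_p(\varepsilon)\}$. On $\mathcal F_d$, the lower bound persists up to a constant if (A2) is imposed in every direction.

**(iv) The optimal finite sample error** over all targets and estimators, at confidence $1-\delta$, has order $\sqrt{(d+\log(1/\delta))/n}+\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}$.

Section 2 reviews what is known for particular targets. Section 3 introduces the two-step winsorized mean. Section 4 proves the main results, and Section 5 contains concluding remarks.

## 2 Known targets and lower bounds

(I) **The mean.** Theorem 2 of LM21 provides an estimator from $n$ observations, at most $\varepsilon n$ of them replaced, such that for $F\in\mathcal F_d$
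$$\|\widehat\mu-\mu(F)\|\le C\Big(\sqrt{(d+\log(1/\delta))/n}+\sqrt\varepsilon\Big)\tag{1}$$
with probability at least $1-\delta$. We use this only for $\varepsilon\le c$ and $\log(3/\delta)\le cn$.

Gupta, Hopkins and Price (2024) (GHP24) found the constant: $b(\mu;\varepsilon)=2\sqrt{\varepsilon d/(d+1)}\,(1+O(\varepsilon))$. Such lower bounds exhibit a few indistinguishable distributions with distant means. They do not apply to a target that we are free to choose, since it can take the same value on all of them.

We record the standard upper bounds.

**Claim 2.1** **(a)** On $\mathcal F_d$, $\omega(\mu;\varepsilon)\le2\sqrt{\varepsilon/(1-\varepsilon)}$ for $\varepsilon<1$, and $b(\mu;\varepsilon)\le2\sqrt{\varepsilon/(1-2\varepsilon)}$ for $\varepsilon<1/2$. **(b)** On $\mathcal F_{d,p}$, both are at most $6\varepsilon\kappa_p(\varepsilon)$ for $\varepsilon\le1/4$.

**Proof:** If $\mathrm{TV}(F,G)\le\varepsilon$, write $F=(1-\varepsilon)H+\varepsilon F_1$ and $G=(1-\varepsilon)H+\varepsilon G_1$. The density $dH/dF$ has mean one and is at most $1/(1-\varepsilon)$, so its variance is at most $\varepsilon/(1-\varepsilon)$. By Cauchy–Schwarz, $\|\mu(H)-\mu(F)\|\le\sqrt{\varepsilon/(1-\varepsilon)}$, and likewise for $G$.

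On $\mathcal F_{d,p}$, use instead
$$\|\mu(H)-\mu(F)\|=\frac{\varepsilon}{1-\varepsilon}\|\mu(F_1)-\mu(F)\|\le\frac{\varepsilon^{1-1/q}}{1-\varepsilon}\sqrt{q/2}.$$

Given $G$, the means of the members of the class within $\varepsilon$ of $G$ form a set of diameter at most $\omega(\mu;2\varepsilon)$. Let $S(G)$ be its circumcenter, or $0$ if it is empty. (These compact sets have a closed graph in $G$, so $S$ is Borel.) Jung's theorem gives $b(\mu;\varepsilon)\le\omega(\mu;2\varepsilon)/\sqrt2$, and both parts follow. ∎

(II) **A center of symmetry.** For Gaussian and elliptical models under Huber contamination, Tukey's median has a bias of order $\varepsilon$ in every dimension (Chen, Gao and Ren (2018)). He and Simpson (1993) showed that locally linear estimators in parametric models cannot be bias minimax in high dimensions. Tukey's median escapes their bound because it is not locally linear. This leaves open whether some non-smooth center keeps a dimension-free linear bias without symmetry. Our lower bounds assume no smoothness and rule this out.

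(III) **The estimate on the clean sample.** Iverson, Kamath, Mouzakis and Smith (2026) consider estimators of a Gaussian mean with mean squared error $O(d/n)$. They prove that replacing $\varepsilon n$ observations can move any such estimator by order $\varepsilon+\sqrt{\varepsilon d/n}$. Their Efron–Stein argument is the closest earlier idea to ours, and at $n=1/\varepsilon$ it also produces the order $\varepsilon\sqrt d$. Here the target is free, no efficiency is assumed, the estimator may differ from the target, and the constants are sharp.

Table 1 compares the mean with the best target.

| Target | $d$ fixed, $\varepsilon\to0$ | $d\ge1/\varepsilon$ |
|---|---|---|
| Mean (GHP24) | $(2\sqrt{d/(d+1)}+o(1))\sqrt\varepsilon$ | $(2+O(\varepsilon))\sqrt\varepsilon$ |
| Best target (Section 4) | $(2\sqrt{d+2}+o(1))\,\varepsilon$ | $(2+O(\varepsilon))\sqrt\varepsilon$ |

*Table 1: Contamination bias on $\mathcal F_d$.*

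## 3 A two-step winsorized mean

For $x\in\mathbb R^d$ define
$$\chi(x)=x\min\{1,3/\|x\|\},\qquad \psi(x)=\begin{cases}x(3-\|x\|^2)/2,&\|x\|\le1,\\ x/\|x\|,&\|x\|>1.\end{cases}$$
The map $\chi$ winsorizes to the ball of radius 3. The map $\psi$ is a radial version of the clipped cubic used on the line by Catoni and Giulini (2017) and GHP24.

Fix $R>0$. For any distribution $G$, the solutions $a$ of
$$E_G\,\chi((X-a)/R)=0\tag{2}$$
are the minimizers of a coercive convex criterion of the type of Huber (1964). They form a nonempty compact convex set. Let $a(G)$ be its circumcenter, and define
$$W(G)=a(G)+R\,E_G\,\psi\big((X-a(G))/R\big).\tag{3}$$

The functional $W$ always exists and is equivariant under translations and orthogonal maps. It therefore equals the center of a centrally symmetric distribution. On a sample it requires one smooth convex minimization, at a cost of $O(nd)$ per gradient step, and one average.

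Its replacement breakdown point is $\lfloor(n+1)/2\rfloor/n$, the maximum under translation equivariance (Lopuhaä and Rousseeuw (1991)). Indeed, suppose fewer than half of the points are replaced and $\|a\|\to\infty$. In (2), the component along $-a/\|a\|$ tends to 3 for each retained point and is at least $-3$ for the others, so (2) fails. Hence $a$ stays bounded, and $\|W-a\|\le R$.

We will use the Jacobian
$$\nabla\psi(x)=\frac{3-\|x\|^2}{2}I-xx'\quad(\|x\|\le1),\qquad \nabla\psi(x)=\frac{I}{\|x\|}-\frac{xx'}{\|x\|^3}\quad(\|x\|>1).\tag{4}$$
It is continuous and satisfies $0\preceq\nabla\psi\preceq\frac32I$. Differentiating each piece shows that it is 3-Lipschitz in operator norm.

## 4 Main results

We first cite two standard tools.

**Lemma 4.0** **(a)** [Bousquet's inequality; Boucheron, Lugosi and Massart (2013), Theorem 12.5] Let $\xi_i$ be i.i.d. centered vectors in a Euclidean space, with covariance $\Gamma$ and $\|\xi_i\|\le K$. With probability at least $1-e^{-t}$,
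$$\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\le C\Big(\sqrt{\mathrm{Tr}\,\Gamma/n}+\sqrt{\|\Gamma\|t/n}+Kt/n\Big).$$

**(b)** [Chevet's inequality, Ledoux and Talagrand (1991), Theorem 3.20, with Gaussian concentration] Let $N$ be a norm on $\mathbb R^m$ with $N(z)\le\|z\|/\kappa$. Let $Z\in\mathbb R^{k\times m}$ and $g\in\mathbb R^m$ have independent standard normal entries. With probability at least $1-e^{-\kappa^2t^2/2}$,
$$\sup_{\|u\|=1}N(Z'u)\le\sqrt k/\kappa+EN(g)+t.$$

The next two lemmas give the lower bounds. Call a pair $(S,T)$, with $T$ a target, *$(\varepsilon,r)$-accurate on $\mathcal F_{d,p}$* if
$$\|S(G)-T(F)\|\le r\quad\text{whenever }F,G\in\mathcal F_{d,p}\text{ and }\mathrm{TV}(F,G)\le\varepsilon.$$
A lower bound on $r$ applies to the bias and, with $S=T$, to the modulus. After subtracting one constant from both $S$ and $T$, we assume that $T(\delta_x)=x$ for every point mass $\delta_x$.

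**Lemma 4.1** If $(S,T)$ is $(\varepsilon,r)$-accurate on $\mathcal F_{d,p}$ and $m\ge1/\varepsilon$ is an integer, then $S(F)$ and $T(F)$ lie within $(m+1)r$ of $\mu(F)$ for all $F\in\mathcal F_{d,p}$.

**Proof:** The distributions $F_i=(1-i/m)F+(i/m)\delta_{\mu(F)}$, $0\le i\le m$, and $F_{m+1}=F_m$ belong to the class. Consecutive ones are within $\varepsilon$. Apply $S$ and $T$ alternately along this sequence, starting with either. Each step has length at most $r$, and after $m$ or $m+1$ steps we reach $T(\delta_{\mu(F)})=\mu(F)$. ∎

We now construct a random contamination whose effect on the mean no bounded correction can offset. View $m$ points as the columns of a $d\times m$ matrix $x$, with mean $\bar x$ and empirical distribution $F_x$. For $A\subset\{1,\dots,m\}$ of size $j$, $1\le j<m$, let $x^A$ be obtained by translating the points in $A$ by $-2(\bar x_A-\bar x_{A^c})$. When $j=1$, one point is reflected through the mean of the others. Clearly $\mathrm{TV}(F_x,F_{x^A})\le j/m$.

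Put
$$w_A=\mathbf 1_A-\frac jm\mathbf 1,\qquad O_A=I-\frac{2w_Aw_A'}{\|w_A\|^2},\qquad\Delta_A(x)=-\frac{2xw_A}{m-j}.$$
Since $\|w_A\|^2=j(m-j)/m$ and $\bar x_A-\bar x_{A^c}=xw_A/\|w_A\|^2$, we have
$$x^A=xO_A+\Delta_A(x)\mathbf 1',\qquad\Delta_A(xO_A)=-\Delta_A(x).\tag{5}$$
The matrix $O_A$ is orthogonal and fixes $\mathbf 1$. So the move shifts the mean by $\Delta_A(x)$ and *leaves the covariance matrix unchanged*.

**Lemma 4.2** Let $(S,T)$ be $(\varepsilon,r)$-accurate on $\mathcal F_{d,p}$, and let $j/m\le\varepsilon$. Let $Y$ be a square integrable random $d\times m$ matrix with $\bar Y=0$, such that $YO$ has the law of $Y$ for every orthogonal $O$ fixing $\mathbf 1$. Let $A$ be an independent uniform subset of size $j$. Put
$$\Delta=\Delta_A(Y),\quad D^2=E\|\Delta\|^2,\quad\pi=P(F_Y\notin\mathcal F_{d,p}),\quad\mathcal E=\{F_Y,F_{YO_A}\in\mathcal F_{d,p}\}.$$
Then
$$D^2=\frac{4j\,E\,\mathrm{Tr}\,\Sigma(F_Y)}{(m-j)(m-1)},\qquad E\big[\|\Delta\|^2\mathbb 1_{\mathcal E}\big]\le rD\big(1+(m+1)\sqrt{2\pi}\big).\tag{6}$$

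**Proof:** By symmetry, $Ew_A=0$ and $Ew_Aw_A'=\|w_A\|^2(I-\mathbf 1\mathbf 1'/m)/(m-1)$. This gives the formula for $D^2$.

Define $g(x)=S(F_x)-\bar x$ and $t(x)=T(F_x)-\bar x$ if $F_x\in\mathcal F_{d,p}$, and $g(x)=t(x)=0$ otherwise. Both are bounded by $(m+1)r$, by Lemma 4.1. Take $x=\theta\mathbf 1'+Y$, where $\theta\sim N(0,s^2I)$ is independent of $(Y,A)$. Averaging over $A$ gives
$$E\langle\Delta,t(x)\rangle=0.$$

Put $Y^*=YO_A$. The pair $(Y^*,A)$ has the law of $(Y,A)$, and $\Delta=-\Delta_A(Y^*)$ by (5). Averaging over $A$ given $(\theta,Y^*)$ therefore gives
$$E\langle\Delta,g(\theta\mathbf 1'+Y^*)\rangle=0.$$
By (5), $x^A=(\theta+\Delta)\mathbf 1'+Y^*$. Given $(Y,A)$, the laws of $\theta+\Delta$ and $\theta$ are within $\|\Delta\|/(2s)$ in total variation. Hence
$$\big|E\langle\Delta,g(x^A)-t(x)\rangle\big|\le(m+1)rD^2/s.\tag{7}$$

On $\mathcal E$, the vector $\Delta+g(x^A)-t(x)=S(F_{x^A})-T(F_x)$ has norm at most $r$. So the inner product in (7) is at most $r\|\Delta\|-\|\Delta\|^2$. Off $\mathcal E$, one of $g(x^A)$ and $t(x)$ vanishes, and the inner product is at most $(m+1)r\|\Delta\|$. Since $P(\mathcal E^c)\le2\pi$, the expectation in (7) is at most
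$$rD-E\big[\|\Delta\|^2\mathbb 1_{\mathcal E}\big]+(m+1)rD\sqrt{2\pi}.$$
This expression does not depend on $s$. Letting $s\to\infty$ in (7) shows that it is nonnegative. ∎

The next two lemmas concern $W$. In both we rescale and translate so that $R=1$ and $a(F)=0$, and we assume that $\Sigma=\Sigma(F)$ satisfies
$$\mathrm{Tr}\,\Sigma+2\|\Sigma\|\le1.\tag{8}$$
For $X\sim F$, put
$$B=E\nabla\psi(X)-I,\qquad\gamma=\tfrac12E(\|\chi(X)\|^2-3)_+,\qquad\tau=P(\|X\|>2.9),\qquad\phi=\psi-B\chi.$$

**Lemma 4.3** Under (8):

**(a)** $\tau\le0.119$ and $\gamma\ge2.7\tau$;

**(b)** $\gamma I\preceq B\preceq I/2$;

**(c)** $\|\phi(x)\|\le1-2\gamma/3$ for all $x$.

**Proof:** (a) The map $\chi$ is 1-Lipschitz and $E\chi(X)=0$. With an independent copy $\tilde X$,
$$E\|\chi(X)\|^2=\tfrac12E\|\chi(X)-\chi(\tilde X)\|^2\le\mathrm{Tr}\,\Sigma\le1.\tag{9}$$
Both assertions follow, since $2.9^2=8.41$.

(b) The upper bound follows from (4). Fix a unit vector $v$ and write $\rho=\|x\|$, $y=v'x$. We claim that
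$$v'\nabla\psi(x)v\ge\tfrac12(3-\|\chi(x)\|^2)-y^2\mathbb 1\{\rho\le\sqrt3\}+\tfrac12(\|\chi(x)\|^2-3)_+.\tag{10}$$
For $\rho\le1$ this is an equality, and for $\rho>\sqrt3$ the right side is zero. For fixed $\rho\in(1,\sqrt3]$ both sides are affine in $y^2\in[0,\rho^2]$. At the endpoints, (10) reads $1/\rho\ge(3-\rho^2)/2$ and $0\ge3(1-\rho^2)/2$, and both hold.

Next put $\beta=v'\mu(F)$ and write $\chi(x)=\lambda x$ with $0<\lambda\le1$. Then
$$y^2\mathbb 1\{\rho\le\sqrt3\}-2\lambda\beta y\le(y-\beta)^2.$$
This is clear when $\lambda=1$. When $\lambda<1$ the indicator vanishes, and the inequality says $2(1-\lambda)\beta y\le y^2+\beta^2$. Taking expectations and using $E\chi(X)=0$ gives
$$E\big[(v'X)^2\mathbb 1\{\|X\|\le\sqrt3\}\big]\le v'\Sigma v.$$
Together with (8)–(10), this yields $v'Bv\ge\frac12-\frac12\mathrm{Tr}\,\Sigma-\|\Sigma\|+\gamma\ge\gamma$.

(c) For $\rho\le1$, part (b) gives
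$$\|\phi(x)\|\le\rho(3-2\gamma-\rho^2)/2\le(1-2\gamma/3)^{3/2}.$$
For $\rho>1$, $\phi(x)=(I-\min\{\rho,3\}B)x/\rho$. The eigenvalues of this matrix lie in $[-1/2,1-\gamma]$, and $\gamma\le1/2$ by (b). So $\|\phi(x)\|\le1-\gamma$. ∎

**Lemma 4.4** Assume (8), and let $\varepsilon,\alpha,\eta\le1/100$. Let $H$ be a distribution with
$$\Big\|\int\chi\,d(H-F)\Big\|,\ \Big\|\int\psi\,d(H-F)\Big\|\le\alpha,\qquad\Big\|\int\nabla\psi\,d(H-F)\Big\|\le\eta,\qquad H(\|x\|>2.9)\le\tau+\eta.$$
Then every $G$ with $\mathrm{TV}(G,H)\le\varepsilon$ satisfies
$$\|W(G)-W(F)\|\le2\varepsilon(1+44\varepsilon+6\eta)+2\alpha.$$

**Proof:** Put $\nu=G-F$, $M=\int\chi\,d\nu$ and $\tau_G=G(\|x\|>2.9)$. Then $\|M\|\le6\varepsilon+\alpha\le0.07$ and $\tau_G\le\tau+\varepsilon+\eta<1/7$.

The map $x-\chi(x)$ is 1-Lipschitz and vanishes for $\|x\|\le3$. So for $\|h\|\le0.1$,
$$E_G\chi(X-h)=M-h+e(h),\qquad\|e(h)\|\le\tau_G\|h\|.$$
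The inner product of the left side with $h$ is thus negative on the sphere $\|h\|=0.1$. By convexity of the criterion behind (2), it is also negative outside that sphere. Hence $h=a(G)$ lies inside the sphere and satisfies
$$h=M+e(h),\qquad\|h\|\le7\varepsilon+7\alpha/6.$$

Expand $\psi(x-h)$ in (3), using that $\nabla\psi$ is 3-Lipschitz. With a remainder $\|\xi\|\le\frac32\|h\|^2$,
$$\begin{aligned}W(G)-W(F)&=\int\psi\,d\nu-Bh-\Big(\int\nabla\psi\,d\nu\Big)h+\xi\\&=\int\phi\,d\nu-Be(h)-\Big(\int\nabla\psi\,d\nu\Big)h+\xi.\end{aligned}$$
By Lemma 4.3, $\|\int\phi\,d\nu\|\le2\varepsilon-3.6\tau\varepsilon+1.5\alpha$. Also $\|\int\nabla\psi\,d\nu\|\le1.5\varepsilon+\eta$. Therefore
$$\|W(G)-W(F)\|\le2\varepsilon-3.6\tau\varepsilon+1.5\alpha+\tfrac12\tau\|h\|+(2\varepsilon+1.5\eta+1.5\|h\|)\|h\|.$$
The term $\frac12\tau\|h\|$ is at most $3.5\tau\varepsilon+0.07\alpha$. The last term is at most $87.5\varepsilon^2+10.5\eta\varepsilon+0.31\alpha$. Adding these bounds proves the lemma. ∎

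We can now prove the main results.

**Theorem 4.1** For all $d\ge1$ and $0<\varepsilon<1$,
$$\min\{\omega_d(\varepsilon),b_d(\varepsilon)\}\ge2\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}.$$
If $\varepsilon=j/m$ for integers $1\le j<m\le d+1$, then
$$\omega_d(\varepsilon)=\omega(\mu;\varepsilon)=2\sqrt{\varepsilon/(1-\varepsilon)}.$$

**Proof:** Let $j/m\le\varepsilon$ and $k=\min\{d,m-1\}$. Let the first $k$ rows of $Y/\sqrt m$ be a uniformly random orthonormal system in $\mathbf 1^\perp$, and let the other rows vanish. Then $\Sigma(F_Y)$ is a projection of rank $k$. Lemma 4.2 applies with $p=2$ and $\pi=0$, and gives
$$r\ge D=2\sqrt{\frac{jk}{(m-j)(m-1)}}.$$
For the first assertion take $j=1$ and $m=\lceil1/\varepsilon\rceil$, so that $m-1<1/\varepsilon$. For the second, $k=m-1$, and the bound meets Claim 2.1(a). ∎

**Remarks 4.1**

(i) The atoms in the construction are not essential. For $X\sim F\in\mathcal F_d$, let $\tilde F\in\mathcal F_d$ be the law of $(X+Z)/\sqrt2$, with $Z$ an independent standard normal vector. By Chebyshev's inequality, every one-dimensional projection of $\tilde F$ has a density bounded below by an absolute constant within any fixed distance of its mean. So all projections satisfy (A1) and (A2) of Z21 with absolute constants.

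The map $F\mapsto\tilde F$ does not increase total variation, and $F\mapsto\sqrt2\,T(\tilde F)$ is a target. Applying the theorem to it and to $\sqrt2\,S(\tilde G)$ gives the lower bound $\sqrt2\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}$ on these smooth distributions alone.

(ii) If outliers can only be added, as in Huber's model, half of the lower bound remains. Indeed, two distributions within $\varepsilon$ in total variation have a common Huber contamination at level $\varepsilon$.

**Theorem 4.2** Take $R=\sqrt{d+2}$ in (3). If $F\in\mathcal F_d$ and $\mathrm{TV}(F,G)\le\varepsilon\le1/100$, then
$$\|W(G)-W(F)\|\le2\sqrt{d+2}\,\varepsilon(1+44\varepsilon).$$
The coefficient is optimal in every dimension:
$$\lim_{\varepsilon\to0}\frac{\omega_d(\varepsilon)}\varepsilon=\lim_{\varepsilon\to0}\frac{b_d(\varepsilon)}\varepsilon=2\sqrt{d+2}.$$

**Proof:** The upper bound is Lemma 4.4 with $H=F$. Two distributions within $2\varepsilon$ are both within $\varepsilon$ of their average, so $b_d(\varepsilon)\ge\omega_d(2\varepsilon)/2$. It therefore suffices to bound $\omega_d$ from below.

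Suppose that $\omega(T_k;\varepsilon_k)\le\Lambda\varepsilon_k$ with $\varepsilon_k\to0$. By Lemma 4.1, $\|T_k-\mu\|\le3\Lambda$. Tychonoff's theorem gives a pointwise cluster point $T$, which is translation equivariant. We do not need it to be measurable. If the segment from $F$ to $G$ lies in $\mathcal F_d$, cut it into pieces of length at most $\varepsilon_k$ and pass to the limit. This gives
$$\|T(F)-T(G)\|\le\Lambda\,\mathrm{TV}(F,G).\tag{11}$$

Fix $0<\rho<\sqrt{d+2}$, and consider the density $f(x)\propto\exp\{-K(\|x\|-\rho)_+\}$. As $K\to\infty$, its covariance tends to $\rho^2I/(d+2)$, and $J=\int\|\nabla f\|$ tends to $d/\rho$. Take $K$ so large that the covariance is strictly below $I$.

Given $\eta>0$, there are unit vectors $u_1,\dots,u_N$ and smooth, odd, compactly supported functions $\nu_1,\dots,\nu_N$ such that
$$\sum_l\|\nu_l\|_{L^1}\le J+\eta,\qquad\int\Big\|\nabla f+\sum_lu_l\nu_l\Big\|\le\eta.\tag{12}$$
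To obtain them, approximate $x/\|x\|$ uniformly by an odd function $u(x)$ with finitely many values $\pm u_l$. Then approximate each function $\|\nabla f\|(\mathbb 1\{u=u_l\}-\mathbb 1\{u=-u_l\})$ in $L^1$.

For $t\in\mathbb R^N$ near $0$, $f_t=f+\sum_lt_l\nu_l$ is a density. Mixtures of small translates of these densities lie in $\mathcal F_d$, so (11) applies to them. In particular $g(t)=T(f_t)$ is Lipschitz. By Rademacher's theorem, $g$ is differentiable at some $t$ so small that $\int\|\nabla f_t-\nabla f\|\le\eta$. At this point $\|\partial_lg(t)\|\le\Lambda\|\nu_l\|_{L^1}/2$.

Let $e_i$ be the $i$th coordinate vector of $\mathbb R^d$, and let $z_i=(e_i'u_l)_{l\le N}$. By (12), as $s\downarrow0$,
$$\mathrm{TV}\big(f_t(\cdot-se_i),\,f_{t+sz_i}\big)\le\eta s+o(s).$$
The values of $T$ at these two densities are $g(t)+se_i$ and $g(t+sz_i)$. Hence
$$\Big\|e_i-\sum_l(e_i'u_l)\,\partial_lg(t)\Big\|\le\Lambda\eta.$$
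Take the $i$th coordinate and sum over $i$:
$$d\le\sum_lu_l'\partial_lg(t)+d\Lambda\eta\le\Lambda(J+\eta)/2+d\Lambda\eta.$$
Letting $\eta\to0$, then $K\to\infty$, and then $\rho\to\sqrt{d+2}$ gives $\Lambda\ge2\sqrt{d+2}$. ∎

**Corollary 4.1** For all $d\ge1$ and $0<\varepsilon\le1/100$, the ratios of $\omega_d(\varepsilon)$ and $b_d(\varepsilon)$ to $2\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}$ lie between $1$ and $(1+1/d)(1+44\varepsilon)$.

**Proof:** Combine Theorem 4.1 with Theorem 4.2 if $\varepsilon d\le1$, and with Claim 2.1(a) otherwise. ∎

**Theorem 4.3** For all $d\ge1$, $2\le p\le\infty$ and $0<\varepsilon\le1/4$,
$$\tfrac1{10}\,\varepsilon\min\{\sqrt d,\kappa_p(\varepsilon)\}\ \le\ \omega_{d,p}(\varepsilon),\ b_{d,p}(\varepsilon)\ \le\ C\varepsilon\min\{\sqrt d,\kappa_p(\varepsilon)\}.$$

**Proof:** The upper bound follows from Theorem 4.2 and Claim 2.1(b). For $\varepsilon>1/100$ the latter suffices, since $\kappa_p(\varepsilon)\le\sqrt{200}$.

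For the lower bound take $j=1$, $m=\lceil1/\varepsilon\rceil\ge4$, $\kappa=\kappa_p(1/m)\ge\kappa_p(\varepsilon)$ and $k=\min\{d,\lfloor\kappa^2\rfloor\}$. Minimizing over all $q>0$ shows that $\kappa^2\ge2e\log m>7$. Let $Z$ be a $k\times m$ standard Gaussian matrix, and let $Y$ be $Z(I-\mathbf 1\mathbf 1'/m)/13$ with $d-k$ zero rows appended. Define the norm
$$N(z)=\sup_q\ q^{-1/2}\Big(\frac1m\sum_i|z_i|^q\Big)^{1/q},$$
over finite $q\in[2,p]$. Then $N(z)\le\|z\|/\kappa$. Also, $F_Y\in\mathcal F_{d,p}$ if and only if $N(Y'u)\le1/\sqrt2$ for all unit $u$.

From $|t|^q\le q^{q/2}e^{t^2/4}$ we get $N(g)\le m^{-1}\sum_ie^{g_i^2/4}$, so $EN(g)\le\sqrt2$. Centering a vector at most doubles $N$. Lemma 4.0(b) with $t=2$ gives
$$\sup_{\|u\|=1}N(Y'u)\le2(3+\sqrt2)/13<1/\sqrt2$$
except with probability at most $e^{-2\kappa^2}$. Thus $\pi\le m^{-10}$ in Lemma 4.2.

The vector $\Delta$ is centered Gaussian with $D^2=4k/(169\,m(m-1))$. So $E\|\Delta\|^4\le3D^4$, and $E[\|\Delta\|^2\mathbb 1_{\mathcal E}]\ge D^2(1-\sqrt{6\pi})$. Now (6) gives $r\ge0.99D$. The bounds $m\le5/(4\varepsilon)$ and $k\ge\frac78\min\{d,\kappa^2\}$ complete the proof. ∎

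**Remarks 4.2**

(i) For fixed finite $p$ the order is $\min\{\varepsilon\sqrt d,\varepsilon^{1-1/p}\}$.

(ii) For sub-Gaussian distributions the order is $\varepsilon\sqrt{\min\{d,\log(1/\varepsilon)\}}$. The mean is then rate optimal among all targets as soon as $d\ge\log(1/\varepsilon)$.

We return finally to the finite sample setting of Z21. Let $F_n$ be the empirical distribution of $n$ i.i.d. observations from $F$. Let $F_n^c$ be obtained by replacing at most $\varepsilon n$ of them arbitrarily. Let $r^*$ be the infimum of the $r$ for which some target $T$ and some, possibly randomized, estimator $\widehat T$ based on the contaminated sample satisfy
$$P(\|\widehat T-T(F)\|>r)\le\delta$$
for every $F\in\mathcal F_d$ and every contamination scheme.

**Theorem 4.4** Let $\delta\le1/4$, $\varepsilon\le c$ and $L=\log(3/\delta)\le cn$.

**(a)** If $F$ has covariance $\Sigma$ and $R^2\ge\mathrm{Tr}\,\Sigma+2\|\Sigma\|$, then with probability at least $1-\delta$,
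$$\|W(F_n^c)-W(F)\|\le2R\varepsilon\Big(1+44\varepsilon+C\sqrt{\frac Ln}\Big)+C\Big(\sqrt{\frac{\mathrm{Tr}\,\Sigma}n}+\sqrt{\frac{\|\Sigma\|L}n}+\frac{RL}n\Big).$$

**(b)** Up to absolute constant factors,
$$r^*\asymp\sqrt{\frac{d+L}n}+\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}.$$

**Proof:** (a) Normalize to $R=1$ and $a(F)=0$. For a unit vector $v$,
$$|v'\mu(F)|=|E\,v'(X-\chi(X))|\le(\tau E(v'X)^2)^{1/2}.$$
So $E(v'X)^2\le v'\Sigma v/(1-\tau)$. Both $\chi(x)$ and $\psi(x)$ are multiples of $x$ by a factor in $[0,3/2]$. Their covariances are therefore at most $3\Sigma$.

By (4), $\nabla\psi(x)$ is a bounded multiple of $I$ minus a matrix of Frobenius norm at most one. Apply Lemma 4.0(a) with $t=L$ to three centered vectors: $\chi(X)$, $\psi(X)$, and the vector formed by this multiplier, this matrix and $\mathbb 1\{\|X\|>2.9\}$. With probability at least $1-\delta$, $H=F_n$ then satisfies the hypotheses of Lemma 4.4 with
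$$\alpha=C\Big(\sqrt{\mathrm{Tr}\,\Sigma/n}+\sqrt{\|\Sigma\|L/n}+L/n\Big),\qquad\eta=C\sqrt{L/n}.$$
Both are at most $1/100$ when $c$ is small. Take $G=F_n^c$.

(b) If $\varepsilon d\ge1$ or $Ld\ge n$, the upper bound follows from (1). Otherwise use (a) with $R^2=d+2$, noting that $RL/n\le\sqrt{3L/n}$.

For the lower bound, suppose that $(T,\widehat T)$ achieves $r$. Since $T(N(\theta,I))-\theta$ is constant, $\widehat T$ yields an estimator of a Gaussian mean with the same error. The minimax error for that problem at level $\delta\le1/4$ is at least $c\sqrt{(d+L)/n}$ (Ma, Verchand and Samworth (2024), Proposition 10).

Next let $F\in\mathcal F_d$ and $\mathrm{TV}(F,G)\le\varepsilon/8$. By Markov's inequality, samples from $F$ and $G$ can be coupled to differ in at most $\varepsilon n$ places with probability at least $7/8$. So on an i.i.d. sample from $G$, we have $\|\widehat T-T(F)\|\le r$ with probability at least $5/8$.

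Let $S(G)$ be the spatial median of smallest norm of the law of $\widehat T$ on such a sample. We argue as in Minsker (2015). From a point farther than $2r$ from $T(F)$, moving toward $T(F)$ decreases the median criterion at a rate of at least $\frac58\cdot\frac{\sqrt3}2-\frac38>0$. Hence $\|S(G)-T(F)\|\le2r$. Thus $2r\ge b_d(\varepsilon/8)$, and Theorem 4.1 gives $r\ge\frac18\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}$. ∎

## 5 Concluding Remarks

**When does a change of target pay?** On $\mathcal F_d$, the best target reduces the bias of the mean by a factor of about $\sqrt{\varepsilon d}$ when $\varepsilon d<1$. Beyond that dimension it gains at most a factor $1+O(\varepsilon)$. At one percent contamination and $d\ge100$, for example, every target has bias at least $0.2$, while the mean has bias below $0.203$. This covers every multivariate median and every depth trimmed or winsorized mean, whatever its computational cost.

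**Sources of the arguments.** Lemma 4.2 says that a bounded correction cannot reduce the mean squared step of a reversible martingale. This is the mechanism behind the Markov type inequality for Hilbert space (Ball (1992)). A simplex with one reflected vertex appears in the lower bound of GHP24 for the mean. The reflection (5) preserves the covariance and can be repeated indefinitely, which is why it applies to every target. The last step in the proof of Theorem 4.2 parallels the influence function bound of He and Simpson (1993), with differentiability supplied by Rademacher's theorem.

**Knowledge of the scale.** The lower bounds allow the procedure to know the covariance bound, so they apply in particular to affine equivariant procedures. The functional $W$ uses such a bound through $R$ and is not affine equivariant. It does not use $\varepsilon$ or $\delta$.

**Some open problems.** We do not know whether a scale equivariant target attains the coefficient $2\sqrt{d+2}$ for $d\ge2$. For fixed $\varepsilon<1/(d+1)$, our results bracket $\omega_d(\varepsilon)$ without giving its exact value. The best target under shape constraints such as log-concavity also remains to be found.

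## References

Ball, K. (1992), "Markov chains, Riesz transforms and Lipschitz maps", *Geom. Funct. Anal.*, 2, 137–172.

Bickel, P. J., and Lehmann, E. L. (1975), "Descriptive statistics for nonparametric models II. Location", *Ann. Statist.*, 3, 1045–1069.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press.

Catoni, O., and Giulini, I. (2017), "Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression", arXiv:1712.02747.

Chen, M., Gao, C., and Ren, Z. (2018), "Robust covariance and scatter matrix estimation under Huber's contamination model", *Ann. Statist.*, 46, 1932–1960.

Gupta, S., Hopkins, S. B., and Price, E. (2024), "Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation", arXiv:2311.13010.

He, X., and Simpson, D. G. (1993), "Lower bounds for contamination bias: globally minimax versus locally linear estimation", *Ann. Statist.*, 21, 314–337.

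Huber, P. J. (1964), "Robust estimation of a location parameter", *Ann. Math. Statist.*, 35, 73–101.

Iverson, V., Kamath, G., Mouzakis, A., and Smith, A. (2026), "Robust statistical estimators with bounded empirical sensitivity", arXiv:2605.21860.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

Lopuhaä, H. P., and Rousseeuw, P. J. (1991), "Breakdown points of affine equivariant estimators of multivariate location and covariance matrices", *Ann. Statist.*, 19, 229–248.

Lugosi, G., and Mendelson, S. (2021), "Robust multivariate mean estimation: the optimality of trimmed mean", *Ann. Statist.*, 49, 393–410.

Ma, T., Verchand, K. A., and Samworth, R. J. (2024), "High-probability minimax lower bounds", arXiv:2406.13447.

Minsker, S. (2015), "Geometric median and robust estimation in Banach spaces", *Bernoulli*, 21, 2308–2335.

Zuo, Y. (2021), "Non-asymptotic analysis and inference for an outlyingness induced winsorized mean", arXiv preprint, May 2021.
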